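\documentclass[runningheads]{llncs}

\usepackage{amsmath, amssymb, hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Quadratic Diameter Bound for a 2-Sum of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Diameters of 2-Sums}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The combinatorial diameter of a polyhedron limits how fast the simplex method can be, so it is natural to ask how the diameter grows when linear systems are combined. The 2-sum combines two systems through one common equation. Borgwardt, Grewe, and Lee bounded its diameter by a quadratic function of the diameters associated with the two systems.

We give a short, self-contained proof of their theorem, with a smaller additive term. The walk is built by an induction that rests on one fact: an interval graph has no induced cycle of length four. Degenerate and unbounded polyhedra need no separate treatment. The same walk gives a linear bound when one of the systems has bounded diameter.
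\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{(combinatorial) diameter} of a polyhedron is the largest distance between two vertices in its vertex-edge graph. The simplex method moves along this graph, so a polynomial pivot rule can exist only if diameters are polynomially bounded. The general upper bounds are quasi-polynomial \cite{kk-92}, and the linear bound conjectured by Hirsch fails both for unbounded polyhedra \cite{kw-67} and for polytopes \cite{s-12}.

For structured polyhedra, one can try to bound the diameter along a decomposition of the constraint matrix. A prominent example is Seymour's decomposition of totally-unimodular matrices \cite{s-98,s-80}, in which the $2$-sum is one of the basic operations. With this motivation, Borgwardt, Grewe, and Lee studied parallel and series connections of polyhedra \cite{bgl-22} and then the $2$-sum \cite{bgl-23}. In the notation of Subsection~\ref{subsec:notation}, their main result \cite[Theorem~1]{bgl-23} bounds the diameter of a $2$-sum polyhedron by
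\begin{equation}\label{eqn:bgl}
\begin{split}
&d(A)(d(\bar A)+1)+d(B)(d(\bar B)+1)\\
&\qquad+\min\{d(\bar A)+d(B)+1,\ d(A)+d(\bar B)+1\}.
\end{split}
\end{equation}
In this paper, we give a simpler proof, which also replaces the minimum by $1$.

We keep the basic moves of \cite{bgl-23}: a path in one summand is followed while the other summand can compensate along a single edge, and unusable parts of the path are skipped by a ``jump'' inside a face. The simplification lies in how the moves are put together. The proof in \cite{bgl-23} perturbs to a simple polyhedron, gives separate constructions for vertices of different types and for vertices in a common ``band,'' and then treats the general pair by an iterated three-way case analysis. We instead compare four intervals and find that one of the two paths can always be shortened.

The fact about intervals that we use is classical (see, e.g., \cite{gh-64}), and we include its proof. Moving along two paths while keeping two heights equal is also the theme of the mountain-climbing problem \cite{gpy-89}, although we need no result about it. We assume only textbook facts on faces of polyhedra \cite{s-98}.

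\subsection{Outline}

The rest of Section~\ref{sec:intro} fixes notation and describes the two moves. In Section~\ref{sec:bound}, we give the induction (Lemma~\ref{lem:chains}), deduce the diameter bound (Theorem~\ref{thm:main}), and apply the construction to a summand of small diameter. Section~\ref{sec:outlook} lists two questions that we leave open.

\subsection{Notation and Terminology}\label{subsec:notation}

We write $d(P)$ for the diameter of a polyhedron $P$. For a matrix $M$, we write $d(M)$ for the largest diameter of a nonempty polyhedron $\{x : Mx=h,\ x\geq 0\}$, over all right-hand sides $h$. The following definition is from \cite{bgl-23}.

\begin{defi}
Let $u$ be a nonzero column and $b$ a nonzero row. The $2$-sum of
\[
P=\{z\geq 0 : [\,M\ \ u\,]z=h\} \quad\text{and}\quad Q=\{y\geq 0 : by=c_b,\ By=c_B\}
\]
is $P\oplus_2 Q:=\{(x,y)\geq 0 : Mx+uby=h+uc_b,\ By=c_B\}$.
\end{defi}

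Row operations that turn $u$ into the last unit vector bring these equations into the form
\[
Ax=c_A,\qquad ax+by=c,\qquad By=c_B,
\]
where $a$ is a single row. As in \cite{bgl-23}, all bounds refer to this form, and we set
\[
\bar A:=\begin{bmatrix}A\\ a\end{bmatrix},\qquad \bar B:=\begin{bmatrix}b\\ B\end{bmatrix},\qquad
\begin{aligned}
P_A&:=\{x\geq 0 : Ax=c_A\},\\
Q_B&:=\{y\geq 0 : By=c_B\}.
\end{aligned}
\]
With $f(x):=ax$ and $g(y):=c-by$, the $2$-sum is
\[
R:=P\oplus_2 Q=\{(x,y)\in P_A\times Q_B : f(x)=g(y)\}.
\]
We use only this description, in which the two sides play symmetric roles.

\subsection{Steps and Jumps}

For faces $E$ of $P_A$ and $F$ of $Q_B$, let
\[
R(E,F):=R\cap(E\times F).
\]
This is a face of $R$, and it is nonempty exactly when $f(E)$ meets $g(F)$. Every nonempty face has a vertex, because our polyhedra are in standard form. To \emph{reach} a face is to walk along edges of $R$ to one of its vertices.

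A \emph{piece} of $P_A$ or $Q_B$ is a vertex or a (possibly unbounded) edge. The image of a piece under $f$ or $g$ is a closed interval, and each finite endpoint of this interval is the image of a vertex of the piece. These intervals play the role of the bands of \cite{bgl-23}.

Parts (a) and (b) of the next lemma correspond to the categorization of vertices and to Lemma~3 in \cite{bgl-23}. We call a walk given by (b) a \emph{jump}.

\begin{lem}\label{lem:moves}
The faces of $R$ have the following properties.
\begin{enumerate}
\item[(a)] Let $(x,y)$ be a vertex of $R$, and let $E$ and $F$ be the smallest faces containing $x$ and $y$. Then $R(E,F)=\{(x,y)\}$ and $\dim E+\dim F\leq 1$.
\item[(b)] For vertices $v$ of $P_A$ and $w$ of $Q_B$, the faces $R(P_A,w)$ and $R(v,Q_B)$, if nonempty, have diameters at most $d(\bar A)$ and $d(\bar B)$, respectively.
\item[(c)] Let $E$ and $F$ be pieces with vertices $v\in E$ and $w\in F$. From any vertex of $R(E,F)$, each of $R(v,F)$ and $R(E,w)$, if nonempty, can be reached in at most one step.
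\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $L$ be the affine space cut out of $\operatorname{aff}(E\times F)$ by the equation $f=g$. Because $(x,y)$ is in the relative interior of $E\times F$, a neighborhood of $(x,y)$ in $L$ lies in $R$. As $(x,y)$ is a vertex, $L$ is a single point. Both claims follow, since one equation lowers the dimension by at most one.

(b) These faces are copies of $\{x\in P_A : ax=c-bw\}$ and $\{y\in Q_B : by=c-av\}$, which have constraint matrices $\bar A$ and $\bar B$.

(c) This is clear if $\dim R(E,F)\leq 1$. Otherwise, $R(E,F)=E\times F$, and a vertex $(p,q)$ of this product is equal or adjacent to each of $(v,q)$ and $(p,w)$.
\qed
\end{proof}

\section{A Short Proof of the Quadratic Bound}\label{sec:bound}

We prove two lemmas and then the theorem. The first lemma contains the main argument. A \emph{chain} is a sequence of pieces in which consecutive pieces share a vertex. The image of the union of a chain under $f$ or $g$ is again a closed interval.

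\begin{lem}\label{lem:chains}
Let $E_0,\ldots,E_k$ and $F_0,\ldots,F_\ell$ be chains in $P_A$ and $Q_B$ such that $R(E_k,F_\ell)\neq\emptyset$. From any vertex of $R(E_0,F_0)$, we can reach $R(E_k,F_\ell)$ in at most
\[
k(d(\bar A)+1)+\ell(d(\bar B)+1)
\]
steps.
\end{lem}

\begin{proof}
We use induction on $k+\ell$; there is nothing to prove if $k=\ell=0$. Otherwise, consider the intervals
\[
I:=f(E_0),\quad J:=g(F_0),\quad U:=f(E_1\cup\cdots\cup E_k),\quad V:=g(F_1\cup\cdots\cup F_\ell).
\]
We claim that \emph{$U$ meets $J$, or $V$ meets $I$}. If $k=0$ or $\ell=0$, this holds because $f(E_k)$ meets $g(F_\ell)$. If $k,\ell\geq 1$, then by the hypotheses each of $I$ and $V$ meets both $U$ and $J$. So if $U$ and $J$ are disjoint, a point in the gap between them lies in both $I$ and $V$. This proves the claim.

By symmetry, assume that $U$ meets $J$; in particular, $k\geq 1$. It suffices to reach $R(E_i,F_0)$ for some $i\geq 1$ in at most $d(\bar A)+1$ steps, because induction then applies to $E_i,\ldots,E_k$ and $F_0,\ldots,F_\ell$. Let $v$ be a common vertex of $E_0$ and $E_1$.

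If $f(v)\in J$, then Lemma~\ref{lem:moves}(c) takes us to $R(v,F_0)\subseteq R(E_1,F_0)$ in at most one step.

If $f(v)\notin J$, then the point of $J$ nearest to $f(v)$ is $g(w)$ for a vertex $w$ of $F_0$. The intervals $I$ and $U$ both contain $f(v)$ and meet $J$, so both contain $g(w)$. Thus $R(E_0,w)$ is nonempty, and so is $R(E_i,w)$ for some $i\geq 1$. We reach $R(E_0,w)$ in at most one step, and then jump within $R(P_A,w)$ to $R(E_i,w)\subseteq R(E_i,F_0)$ in at most $d(\bar A)$ steps.
\qed
\end{proof}

The second lemma is needed only to get the exact constant in a boundary case.

\begin{lem}\label{lem:cone}
If $d(B)=0$, then $d(\bar B)\leq 1$. The same holds for $A$ and $\bar A$.
\end{lem}

\begin{proof}
Every nonempty polyhedron $\{y\geq 0 : By=h\}$ has just one vertex, so it is a translate of the cone $K:=\{y\geq 0 : By=0\}$. When $h$ is the sum of a maximal linearly independent set of columns of $B$, the vertex is nondegenerate; hence $K$ is linearly isomorphic to an orthant. Every nonempty polyhedron with constraint matrix $\bar B$ is therefore affinely isomorphic to a standard-form polyhedron with a single equation. There, each vertex has at most one nonzero coordinate, and any two vertices are adjacent.
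\qed
\end{proof}

It remains to choose the chains. The minimum in \eqref{eqn:bgl} is at least $1$, so the following theorem implies the bound \eqref{eqn:bgl}.

\begin{thm}\label{thm:main}
Every $2$-sum polyhedron satisfies
\[
d(P\oplus_2 Q)\leq d(A)(d(\bar A)+1)+d(B)(d(\bar B)+1)+1.
\]
\end{thm}

\begin{proof}
We walk from a vertex $(x,y)$ of $R$ to a vertex $(x',y')$. By Lemma~\ref{lem:moves}(a) and symmetry, we may assume that $x'$ is a vertex of $P_A$. By the same lemma, the smallest faces $E_0$, $F$, $F'$ containing $x$, $y$, $y'$ are pieces, and
\[
R(E_0,F)=\{(x,y)\},\qquad R(x',F')=\{(x',y')\}.
\]
Take a path $v_0,\ldots,v_k=x'$ in $P_A$ from a vertex $v_0$ of $E_0$, with $k\leq d(A)$, and let $E_1,\ldots,E_k$ be its edges. As long as $f(v_0),\ldots,f(v_i)$ all lie in $g(F)$, we reach $R(v_i,F)$ within $i$ steps. Indeed, for $i=0$ this face is a nonempty subset of $\{(x,y)\}$, and for $i\geq 1$ we apply Lemma~\ref{lem:moves}(c) in $R(E_i,F)$.

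First, suppose that $f(v_i)\in g(F)$ for all $i$. Then we reach $R(x',F)$ and jump within $R(x',Q_B)$ to $(x',y')$, using at most $d(A)+d(\bar B)$ steps in total. This is within the bound: trivially if $d(B)\geq 1$, and by Lemma~\ref{lem:cone} if $d(B)=0$.

Otherwise, let $r$ be the first index with $f(v_r)\notin g(F)$. The interval $f(E_r)$ meets $g(F)$ but is not contained in it, so it contains $g(w)$ for a vertex $w$ of $F$. Thus $R(E_r,w)$ is nonempty, and in the same way as above we reach it within $r$ steps. Take a shortest path in $Q_B$ from $w$ to a vertex of $F'$. Its edges, followed by $F'$, form a chain $F_0,\ldots,F_\ell=F'$ with $w\in F_0$ and $\ell\leq d(B)$.

We are now at a vertex of $R(E_r,F_0)$, and $R(E_k,F')$ contains $(x',y')$. Lemma~\ref{lem:chains}, applied to $E_r,\ldots,E_k$ and $F_0,\ldots,F_\ell$, takes us to $R(E_k,F')$. By Lemma~\ref{lem:moves}(c), at most one more step takes us to $R(x',F')=\{(x',y')\}$. The number of steps is at most
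\[
r+(k-r)(d(\bar A)+1)+\ell(d(\bar B)+1)+1,
\]
which is within the bound because $k\leq d(A)$ and $\ell\leq d(B)$.
\qed
\end{proof}

The additive $1$ cannot be dropped: the segment $\{(x,y)\geq 0 : x+y=1\}$ has diameter $1$, while $d(A)=d(B)=0$.

\subsection{Application to a Summand of Small Diameter}

A linear bound is proved in \cite[Theorem~2]{bgl-23} for appending a unit column, which is the case where one of $P_A$ and $Q_B$ is a ray. Counting the jumps in our walk gives a linear bound whenever one of $d(A)$ and $d(B)$ is bounded.

\begin{cor}
Let $m:=\min\{d(A),d(B)\}$. Then
\[
d(P\oplus_2 Q)\leq d(A)+d(B)+1+(m+2)(d(\bar A)+d(\bar B)).
\]
\end{cor}

\begin{proof}
In the first case of the proof of Theorem~\ref{thm:main}, the walk has at most $d(A)+d(\bar B)$ steps. In the second case, it has at most $k+\ell+1$ steps outside of jumps. Whenever two jumps use the same face, we replace them, and everything between them, by one jump.

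Now consider the jumps in faces of the form $R(P_A,w)$. There are at most $k$, because each such jump in the original walk shortens the chain in $P_A$. There are also at most $\ell+2$, because they use distinct vertices $w$ of the pieces $F_0,\ldots,F_\ell$. Hence there are at most $m+2$. The same count applies to the faces $R(v,Q_B)$.
\qed
\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

We derived the quadratic diameter bound for the $2$-sum from the observation that one of two chains can always be shortened with at most one step and one jump. The quadratic terms come only from the jumps. We have not settled the question, raised in \cite{bgl-23}, of whether a linear bound holds in general.

A second question from \cite{bgl-23} concerns the $3$-sum, where the two systems share two equations. The maps $f$ and $g$ then take values in the plane. Four segments in the plane can form an induced cycle, as the sides of a square do, so the claim in the proof of Lemma~\ref{lem:chains} fails there and another way to make progress would be needed.

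\end{document}
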